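# Necessary Optimality Conditions for Integrated Learning and Optimization with Discontinuous Decision Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Xu derived M-stationarity conditions for integrated learning and optimization (ILO) under hypotheses that make the second-stage value function Lipschitz in each context. These hypotheses fail when the optimal decision jumps, as it does for linear, combinatorial and nonconvex lower-level problems. We derive conditions that remain valid in this situation. In the convex case, we replace the no nonzero abnormal multiplier constraint qualification by a strictly weaker contextual version wherever the context has a density. The stationarity system then acquires an explicit switching term, and the system of Tao and Xu is a special case. In the nonconvex case, a transversality condition takes the place of partial calmness and yields the exact directional derivative of the objective. Examples show that the switching term cannot be omitted.

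**Keywords.** Integrated learning and optimization, stochastic bilevel program, M-stationarity, functions of bounded variation

## 1 Introduction

This paper concerns the ILO problem

$$\min_{\theta\in\Theta}\ V(\theta):=\mathbb E[v(\theta,X)],\qquad v(\theta,x):=\min_{z\in S(\theta,x)}\ell(z,\theta,x),\qquad S(\theta,x):=\arg\min_{z\in\mathcal Z}\mathfrak C(z,\theta,x).\tag{1.1}$$

Here $X\in\mathbb R^d$ is the context and $z\in\mathcal Z\subset\mathbb R^{d_z}$ is the decision. The function $\mathfrak C(z,\theta,x)$ is the expected cost of $z$ under a predicted distribution $f_\theta(x)$ of the uncertain data $Y$. The function $\ell(z,\theta,x)=\mathbb E[L(z,x,Y,\theta)\mid X=x]$ is the true conditional loss.

For a convex lower level satisfying the no nonzero abnormal multiplier constraint qualification (NNAMCQ), Tao and Xu [20, Theorems 3.5 and 3.6] show that a local minimizer $\bar\theta$ satisfies

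$$0\in\mathbb E\big[\nabla_\theta\ell+\nabla^2_{z\theta}\mathfrak C^\top\eta(X)\big]+\mathcal N_\Theta(\bar\theta),\tag{1.2}$$

where $\eta(x)$ is an M-multiplier of the second stage. For a nonconvex lower level they add a stochastic version of the partial calmness condition of Ye and Zhu [25]; see [20, Theorem 4.4]. Like [16, 23], they exchange subdifferentiation and expectation. This step needs $v(\cdot,x)$ to be Lipschitz on a neighborhood of $\bar\theta$ that does not depend on $x$.

For a linear program with a continuously distributed context, that requirement typically fails. Every small change of $\theta$ moves some contexts to another vertex, and these contexts contribute to $V$ at first order. We compute this contribution for general lower-level problems. The results are as follows.

**(a)** Under an identifiability condition, $V$ is locally Lipschitz although $v$ may be discontinuous. The defect in exchanging differentiation and expectation is an explicit *switching term* $\Sigma(h)$ (Theorem 3.3). No convexity, and no regularity of the set where the decision jumps, is assumed.

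**(b)** In the convex case, we prove (1.2) with an added switching vector under a *contextual NNAMCQ*, which allows abnormal multipliers (Theorem 4.3). The theorem contains the optimality condition of [20, Theorems 3.5 and 3.6]. For semialgebraic $\mathcal Z$, integrability of the multipliers against the density is a conclusion, and they satisfy an additional equation.

**(c)** In the nonconvex case, including integer decisions, we obtain the exact directional derivative of $V$ and a multiplier rule without partial calmness (Theorem 5.1).

Where NNAMCQ is relaxed, we require a compactly supported density and smoothness in $x$. Theorem 5.1 does not cover ties of positive probability, so it does not contain [20, Theorem 4.4]. It does apply to problems in which the conclusion of that theorem fails (Example 5.2).

Surface terms are familiar when there are finitely many alternatives or the switching set is assumed regular. They occur for probability functions [21], Laguerre cells [11, 15] and optimal taxation [7], and they have an analogue for conservation laws [9]. Here we also treat continuous decisions, multiple ties and a Cantor-type contribution. Our identifiability condition is a quantitative form of the twist condition in optimal transport [22], imposed only on minimizers. Recent work on deterministic bilevel programs handles jumps by directional localization [6], or assumes that the upper-level value function is Lipschitz [24].

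Section 2 collects known results. Section 3 contains the sensitivity analysis. Sections 4 and 5 give the optimality conditions, and Section 6 applies them.

### 1.1 Notation

We fix $\bar\theta\in\Theta$. Hypotheses on the data refer to an open neighborhood of $\bar\theta$. We write

$$H=\nabla^2_{zz}\mathfrak C,\qquad A=\nabla^2_{z\theta}\mathfrak C,\qquad B=\nabla^2_{zx}\mathfrak C\in\mathbb R^{d_z\times d}.$$

Omitted arguments are $(z,\bar\theta,x)$ for the solution $z\in S(\bar\theta,x)$ under discussion. When this solution is unique we call it $\bar z(x)$.

Upper and lower Dini derivatives in $\theta$ at $\bar\theta$ are written $\overline v'(x;h)$, $\underline v'(x;h)$, $\overline V'(h)$ and $\underline V'(h)$. We drop the bar when they agree. The symbols $\mathcal L^d$ and $\mathcal H^{d-1}$ denote Lebesgue and Hausdorff measure, and $\rightharpoonup$ denotes convergence of measures against compactly supported continuous functions. Measurability refers to completed $\sigma$-fields. The constant $c$ may change from line to line.

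## 2 Preliminaries

### 2.1 Variational analysis

We use the tangent cone $T_\Theta$ and the limiting normal cone $\mathcal N$ and subdifferential $\partial$ of [19]. For $z\in S(\bar\theta,x)$, we write $\zeta\in D^*\mathcal N(\eta)$ if

$$(\zeta,-\eta)\in\mathcal N_{\operatorname{gph}\mathcal N_{\mathcal Z}}(z,-\nabla_z\mathfrak C).$$

NNAMCQ says that $0\in H\eta+D^*\mathcal N(\eta)$ implies $\eta=0$. The set of M-multipliers at $\bar z(x)$ is

$$\mathcal M(x)=\{\eta:\ 0\in\nabla_z\ell+H\eta+D^*\mathcal N(\eta)\}.$$

A mapping $T$ with $0\in T(z)$ is *strongly regular* at $z$ if $T^{-1}$ has a single-valued Lipschitz localization around $(0,z)$.

**Proposition 2.1.** *Let $g$ be $C^1$, let $T=g(\cdot,\bar\theta)+\mathcal N_{\mathcal Z}$, and let $0\in T(z)$.*

*(i) $T$ is metrically regular at $(z,0)$ if and only if NNAMCQ holds with $g$ in place of $\nabla_z\mathfrak C$ [19, Theorem 9.43].*

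*(ii) A metrically regular $T$ is strongly regular if it is monotone, or if some localization of $T^{-1}$ is nowhere multivalued [12, Section 3G].*

*(iii) If $T$ is strongly regular, then $0\in g(\cdot,\theta)+\mathcal N_{\mathcal Z}$ has a locally unique solution, which is Lipschitz in $\theta$. It equals $\sigma(-\nabla_\theta g\,(\theta-\bar\theta))+o(\|\theta-\bar\theta\|)$, where $\sigma$ is the Lipschitz local inverse of the mapping obtained from $T$ by linearizing $g$ at $z$ [18], [12, Section 2B].*

*(iv) If $\mathcal Z$ is convex and $\zeta\in D^*\mathcal N(\eta)$, then $\langle\zeta,\eta\rangle\ge0$ [17, Theorem 2.1].*

We also use two facts about Aumann integrals. The integral of a measurable, compact-valued, integrably bounded mapping against an atomless measure is compact and convex, and its support function is the integral of the support functions [5]. If $v(\cdot,x)$ is Lipschitz on a common neighborhood of $\bar\theta$ with a $P_0$-integrable constant, then $\partial\int v\,dP_0\subset\int\partial_\theta v\,dP_0$ at $\bar\theta$ [23].

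### 2.2 Functions of bounded variation

The derivative of $u\in BV_{\rm loc}$ is the sum of an absolutely continuous, a jump and a Cantor part:

$$Du=\nabla u\,\mathcal L^d+D^ju+D^cu.$$

The function $u$ is approximately differentiable a.e., with differential $\nabla u$. The measure $|Du|$ vanishes on $\mathcal H^{d-1}$-null sets, and $|D^cu|$ vanishes on sets of $\sigma$-finite $\mathcal H^{d-1}$-measure [4, Chapter 3].

**Proposition 2.2** (Alberti [1]; Ambrosio and Dal Maso [3]). *There are unit vector fields $a,\nu$ with $D^cu=a\otimes\nu\,|D^cu|$. If $F$ is Lipschitz, then $F(u)\in BV_{\rm loc}$ and $|DF(u)|\le\operatorname{Lip}(F)|Du|$. For $|D^cu|$-a.e. $x$, the derivative*
$$\phi(x)=\tfrac{d}{ds}F(u(x)+sa(x))\big|_{s=0}$$
*exists, where $u(x)$ is the approximate limit. Moreover, $D^cF(u)=\phi\otimes\nu\,|D^cu|$.*

**Proposition 2.3** ([2, 4, 14]). *Let $\psi$ be convex on an open ball.*

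*(i) $\nabla\psi\in BV_{\rm loc}$, and $D^2\psi$ is a symmetric positive semidefinite measure. At a.e. point, $\psi$ has a second-order Taylor expansion whose Hessian is the Lebesgue density of $D^2\psi$.*

*(ii) The set $\{\dim\partial\psi\ge2\}$ is $\mathcal H^{d-1}$-null. Up to an $\mathcal H^{d-1}$-null set, $\{\dim\partial\psi=1\}$ is a countable union of compact subsets of $C^1$ hypersurfaces, on each of which the segment $\partial\psi(x)$ is normal to the hypersurface.*

## 3 Sensitivity Analysis of the Expected Value Function

The following assumptions hold throughout.

**Assumption 1.** The sets $\Theta$ and $\mathcal Z$ are closed, and $\mathfrak C$ and $\ell$ are Borel. For every $x$, the functions $\mathfrak C$, $\nabla_z\mathfrak C$ and $\ell$ are $C^1$ in $(z,\theta)$, and $S(\cdot,x)$ is nonempty-valued and locally bounded.

**Assumption 2.** The law of $X$ is $P_X=P_0+\rho\,\mathcal L^d$. Here $P_0$ is a nonnegative measure, and $\rho\ge0$ is a bounded Borel function vanishing outside a compact, possibly empty, set $\mathcal X_1$.

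(a) $v(\bar\theta,\cdot)$ is $P_0$-integrable. For $P_0$-a.e. $x$, $v(\cdot,x)$ is Lipschitz on a common neighborhood of $\bar\theta$, with a $P_0$-integrable constant.

(b) For $(\theta,x)$ near $\{\bar\theta\}\times\mathcal X_1$, $\mathfrak C$ is $C^2$ and $\ell$ is $C^1$ in $(z,\theta,x)$, and $S$ is locally bounded.

(c) $\rho$ is continuous or, more generally, its discontinuities form a null set for the measure $\mathcal L^d+|D\bar z|$ of Section 3.1.

Thus the Lipschitz hypothesis of [20] is imposed only on $P_0$. We write $V=V_0+V_1$, where $V_1(\theta)=\int v(\theta,x)\rho(x)\,dx$.

**Definition 3.1.** The decision is *identifiable* at $\bar x\in\mathcal X_1$ if there is $\kappa>0$ such that

$$\|z-z'\|\le\kappa\big(\|\nabla_x\mathfrak C(z,w)-\nabla_x\mathfrak C(z',w')\|+\|w-w'\|\big)\tag{3.1}$$

for all $w,w'$ near $(\bar\theta,\bar x)$ and all $z\in S(w)$, $z'\in S(w')$.

Without its first term on the right, (3.1) would be Lipschitz continuity of $S$. In Sections 3.1 and 3.2 we assume identifiability on all of $\mathcal X_1$. Section 3.3 gives pointwise criteria for it.

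### 3.1 The switching term

Fix $\bar x\in\mathcal X_1$. Choose small open balls $U$ about $\bar\theta$ and $O'\Subset O$ about $\bar x$ such that (3.1) holds on $U\times O$ and all the corresponding solutions lie in a closed ball $Z_0$. For large $\Lambda$, every function

$$g_z=\tfrac\Lambda2\|\cdot\|^2-\mathfrak C(z,\theta,\cdot),\qquad z\in Z_0,\ \theta\in U,$$

has Hessian at least $I$ on $O$. Hence $\psi_\theta:=\max_{z\in\mathcal Z\cap Z_0}g_z$ is strongly convex with modulus one. By Danskin's theorem,

$$\partial\psi_\theta(x)=\Lambda x-\operatorname{co}\{\nabla_x\mathfrak C(z,\theta,x):z\in S(\theta,x)\}.\tag{3.2}$$

By (3.1), $S(\theta,x)$ is a singleton exactly when $\psi_\theta$ is differentiable at $x$. Put

$$p_\theta=\Lambda x-\nabla\psi_\theta,\qquad \bar p=p_{\bar\theta},\qquad\psi=\psi_{\bar\theta},\qquad\mu=\operatorname{tr}D^2\psi.$$

By (3.1) and Lipschitz extension, $\bar z$ is a Lipschitz function of $(\bar p,x)$. Conversely, $\bar p=\nabla_x\mathfrak C(\bar z,\bar\theta,x)$. Therefore $\bar z\in BV_{\rm loc}(O)$ and

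$$c^{-1}\mu\le\mathcal L^d+|D\bar z|\le c\mu.\tag{3.3}$$

*The jump set.* Let $J$ be the set of $x$ at which the convex hull in (3.2), for $\theta=\bar\theta$, is a nondegenerate segment $[p^-,p^+]$. Let $z^\pm$ be the solutions with $\nabla_x\mathfrak C(z^\pm)=p^\pm$, and put $\nu=(p^--p^+)/\|p^--p^+\|$. For a direction $h$ and $s\in\mathbb R$, consider

$$\min_{z\in S(\bar\theta,x)}\ s\langle\nabla_x\mathfrak C(z,\bar\theta,x),\nu\rangle+\langle\nabla_\theta\mathfrak C(z,\bar\theta,x),h\rangle.\tag{3.4}$$

The optimal value is concave in $s$, and the coefficient of $s$ determines $z$. So (3.4) has a unique solution $z(x;h,s)$ for all but countably many $s$. By (3.1), this solution is $z^\pm$ when $\pm s>c\|h\|$. Define

$$\gamma(x,h)=\int_{\mathbb R}\big[\ell(z(x;h,s),\bar\theta,x)-\ell(z(x;0,s),\bar\theta,x)\big]\,ds.$$

This does not depend on the labeling of $p^\pm$, and $|\gamma(x,h)|\le c\|h\|\|p^+-p^-\|$.

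Write $[g]=g(z^+)-g(z^-)$. If $z(x;h,s)\in\{z^-,z^+\}$ for a.e. $s$, the solution switches at $s=\langle[\nabla_\theta\mathfrak C],h\rangle/\|[\nabla_x\mathfrak C]\|$. In that case

$$\gamma(x,h)=-\frac{[\ell]\,\langle[\nabla_\theta\mathfrak C],h\rangle}{\|[\nabla_x\mathfrak C]\|}.\tag{3.5}$$

*The Cantor part.* The Cantor part $\mu^c$ of $\mu$ is the restriction of $\mu$ to a Lebesgue-null Borel set $N$ on which $S(\bar\theta,\cdot)$ is single-valued. Write $D^c\bar z=a\otimes\nu\,|D^c\bar z|$. Then $D^c\bar p=(B^\top a)\otimes\nu\,|D^c\bar z|$, and this measure is symmetric and negative semidefinite. Hence

$$D^c\bar p=-\nu\otimes\nu\,\mu^c,\qquad\mu^c=\|B^\top a\|\,|D^c\bar z|.\tag{3.6}$$

By (3.3), $\|B^\top a\|\ge1/c$. The singular part of $\mu$ is concentrated on $J\cup N$.

The objects $J$, $\gamma$ and $D^c\bar z$ do not depend on the local choices. The *switching term* is

$$\Sigma(h)=\int_J\gamma(x,h)\,\rho\,d\mathcal H^{d-1}-\int\frac{\langle\nabla_z\ell,a\rangle\,\langle A^\top a,h\rangle}{\|B^\top a\|}\,\rho\,d|D^c\bar z|.\tag{3.7}$$

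The second integral can be nonzero for convex data. Take $\mathfrak C=g(z)+(\theta-x)z$ on $\mathbb R$, where $g''\ge0$ is continuous and vanishes exactly on a Cantor set of positive measure. Then $(g')^{-1}$ is continuous but not absolutely continuous.

### 3.2 First-order expansion

For a unit vector $e$ and small $R>0$, define on $O'$

$$\delta^\theta_{R,e}(x)=R^{-2}\big[\psi_\theta(x+Re)+\psi_\theta(x-Re)-2\psi_\theta(x)\big]\ \ge1.$$

The next lemma bounds changes of the decision by these second differences. It replaces the Lipschitz estimate used in [20].

**Lemma 3.2.** *There are constants $c_1,c$ and $M\ge1$ such that the following holds for small $r,R>0$. Let $w=(\theta,x)\in U\times O'$ and $w'\in U\times O$ satisfy $\|w-w'\|\le r$. Let $z\in S(w)$, $z'\in S(w')$ and $q=\nabla_x\mathfrak C(z',w')-\nabla_x\mathfrak C(z,w)$. Then*

$$|\langle q,e\rangle|\le c_1r\big(1+\|z'-z\|/R\big)+R\,\delta^\theta_{R,e}(x),\tag{3.8}$$

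$$\|z'-z\|+\|q\|\le c\,r\,m^\theta_r(x),\qquad\text{where }m_r^\theta:=\sum_{i=1}^d\delta^\theta_{Mr,e_i}.\tag{3.9}$$

**Proof.** Let $\varepsilon=\mathfrak C(z',w)-\mathfrak C(z,w)$. Since $z'$ is optimal at $w'$,

$$\varepsilon\le[\mathfrak C(z',w)-\mathfrak C(z,w)]-[\mathfrak C(z',w')-\mathfrak C(z,w')]\le c_1r\|z'-z\|.$$

Convexity of $g_{z'}$ and $g_z$ gives

$$\psi_\theta(x+Re)\ge\psi_\theta(x)-\varepsilon+R\langle\nabla g_{z'}(x),e\rangle,\qquad\psi_\theta(x-Re)\ge\psi_\theta(x)-R\langle\nabla g_z(x),e\rangle.$$

Add these inequalities, and do the same with $-e$. Since $\nabla g_z(x)-\nabla g_{z'}(x)$ differs from $q$ by at most $c_1r$, we obtain (3.8).

Now take $M=1+2\kappa c_1d$ and $R=Mr$. Sum (3.8) over the coordinate vectors $e_i$ and use (3.1). This gives

$$\|z'-z\|\le\tfrac12\|z'-z\|+cr\,m^\theta_r(x).$$

Since $\|q\|\le c(\|z'-z\|+r)$, (3.9) follows. ∎

**Theorem 3.3.** *Suppose that the decision is identifiable at every point of $\mathcal X_1$.*

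*(i) $V_1$ and $V$ are Lipschitz near $\bar\theta$. The function $\Sigma$ is Lipschitz and positively homogeneous.*

*(ii) For every $h$, the Dini derivatives of $v$ are integrable and*

$$\int\underline v'(x;h)\rho\,dx+\Sigma(h)\le\underline V_1'(h)\le\overline V_1'(h)\le\int\overline v'(x;h)\rho\,dx+\Sigma(h).\tag{3.10}$$

*The same inequalities hold with $V$ and $P_X$ in place of $V_1$ and $\rho\,dx$.*

*(iii) If $\operatorname{rank}B=d_z$ at $\bar z(x)$ for a.e. $x\in\mathcal X_1$, then*

$$V_1'(h)=\int\langle\nabla_\theta\ell+A^\top\eta,h\rangle\rho\,dx+\Sigma(h),\qquad\eta:=\nabla\bar z\,B^\top(BB^\top)^{-1}\nabla_z\ell.\tag{3.11}$$

**Proof.** The statements about $V$ follow from those about $V_1$, Assumption 2(a) and Fatou's lemma. By a finite partition of unity, we may assume that $\rho$ has compact support in $O'$.

*Step 1: a limit measure.* Moving the second differences onto a test function $\chi\in C_c^\infty(O')$ shows that $\int\chi\,\delta^\theta_{R,e}\,dx$ is bounded uniformly in $\theta$ and small $R$. Since $\delta^\theta_{R,e}\ge0$, it also shows that

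$$\delta^\theta_{R,e}\mathcal L^d\rightharpoonup D^2_{ee}\psi,\qquad m_r^\theta\mathcal L^d\rightharpoonup\mu\qquad\text{as }\theta\to\bar\theta,\ R,r\to0.\tag{3.12}$$

By (3.9),

$$|v(\theta',x)-v(\theta,x)|\le cr\,m^\theta_r(x),\qquad r=\|\theta'-\theta\|.\tag{3.13}$$

Hence $V_1$ is Lipschitz near $\bar\theta$.

Positive homogeneity of $\Sigma$ follows by rescaling $s$ in (3.4), so let $\|h\|=1$. Take any sequence $t_k\downarrow0$ and set

$$\theta_k=\bar\theta+t_kh,\qquad m_k=m^{\bar\theta}_{t_k},\qquad u_k=\frac{v(\theta_k,\cdot)-v(\bar\theta,\cdot)}{t_k},\qquad\dot p_k=\frac{p_{\theta_k}-\bar p}{t_k}.$$

Then $|u_k|+\|\dot p_k\|\le cm_k$. Along a subsequence, $u_k\mathcal L^d\rightharpoonup\lambda$ with $|\lambda|\le c\mu$. By (3.3), $\rho$ is continuous $\mu$-a.e. Applying the portmanteau theorem to $cm_k+u_k$ and to $cm_k$ gives

$$\int u_k\rho\,dx\to\int\rho\,d\lambda.$$

It remains to identify $\lambda$.

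By Danskin's theorem, $(\psi-\psi_{\theta_k})/t_k$ converges boundedly a.e. to $b:=\langle\nabla_\theta\mathfrak C(\bar z,\bar\theta,\cdot),h\rangle$. Its gradient is $\dot p_k$, so

$$\dot p_k\mathcal L^d\rightharpoonup Db.\tag{3.14}$$

*Step 2: the absolutely continuous part.* Let $u$ and $m$ be the Lebesgue densities of $\lambda$ and $\mu$. By Proposition 2.3(i), $m_r^{\bar\theta}\to m$ a.e. So the Dini derivatives of $v$ are bounded in absolute value by the locally integrable function $cm$. Fatou's lemma for $cm_k-u_k\ge0$ gives

$$(cm-\limsup_ku_k)\,\mathcal L^d\le c\mu-\lambda.$$

Take absolutely continuous parts, and argue in the same way for $-u_k$. We obtain

$$\underline v'(x;h)\le u(x)\le\overline v'(x;h)\quad\text{a.e.}\tag{3.15}$$

*Step 3: localization.* Let $K\subset O'$ be compact and let $K_k=\{x:\operatorname{dist}(x,K)\le Mt_k\}$. Let $K_k'\supset K_k$ be Borel sets with $\sup_{K_k'}\operatorname{dist}(\cdot,K)\to0$. We claim that

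$$|f_k|\le cm_k\ \text{ and }\ f_k\mathcal L^d\rightharpoonup\lambda'\quad\Longrightarrow\quad\int_{K_k'}f_k\,dx\to\lambda'(K).\tag{3.16}$$

The measure $\delta^{\bar\theta}_{R,e}\mathcal L^d$ is the average of the translates of $D^2_{ee}\psi$ by $sRe$, $|s|\le1$, with weight $1-|s|$. Thus the restriction of $D^2\psi$ to $K$ does not contribute to $m_k$ outside $K_k$. For $\chi\in C_c(O';[0,1])$ equal to one near $K$, it follows that

$$\limsup_k\int_{O'\setminus K_k'}\chi|f_k|\,dx\le c\int_{O'\setminus K}\chi\,d\mu.$$

The right side also bounds $|\int\chi\,d\lambda'-\lambda'(K)|$. Letting $\chi\downarrow1_K$ proves (3.16).

*Step 4: the jump part.* We show that $\lambda=\gamma(\cdot,h)\mathcal H^{d-1}$ on $J$. By Proposition 2.3(ii) and inner regularity, it suffices to consider compact sets $K\subset J\cap O'$ of the following kind. The set $K$ lies in the graph $\Gamma$ of a Lipschitz $C^1$ function over a hyperplane $e^\perp$. On $K$, the vector $\nu$ is the unit normal of $\Gamma$ with $\langle\nu,e\rangle>0$.

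For a large constant $M'$, let

$$\Gamma_k=\{y\in\Gamma:\operatorname{dist}(y,K)\le M't_k\},\qquad K_k'=\{y+t_kse:y\in\Gamma_k,\ |s|\le M'\}.$$

Then $K_k'\supset K_k$. We have $|u_k|\le c/t_k$ and $\mathcal H^{d-1}(\Gamma_k\setminus K)\to0$. Hence (3.16) and Fubini's theorem give

$$\lambda(K)=\lim_k\int_K\int_{-M'}^{M'}\big[v(\theta_k,y+t_kse)-v(\bar\theta,y+t_kse)\big]\,ds\,\langle\nu,e\rangle\,d\mathcal H^{d-1}(y).\tag{3.17}$$

Fix $y\in K$ and $s$. Put $\bar w=(\bar\theta,y)$ and $w_k=\bar w+t_k(h,se)$. For $z_k\in S(w_k)$ and $z\in S(\bar w)$,

$$\mathfrak C(z_k,w_k)-\mathfrak C(z_k,\bar w)\le\mathfrak C(z,w_k)-\mathfrak C(z,\bar w).$$

After division by $t_k$, this shows that every cluster point of $z_k$ minimizes $s\langle\nabla_x\mathfrak C,e\rangle+\langle\nabla_\theta\mathfrak C,h\rangle$ over $S(\bar w)$. On $S(\bar w)$, the vector $\nabla_x\mathfrak C$ varies only along $\nu$. Therefore $z_k\to z(y;h,s\langle\nu,e\rangle)$ for a.e. $s$.

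The same holds with $h=0$. For $M'$ large, dominated convergence in (3.17) and a change of the variable $s$ yield $\lambda(K)=\int_K\gamma(y,h)\,d\mathcal H^{d-1}$.

*Step 5: the Cantor part.* By (3.1) and Lipschitz extension, there is a Lipschitz function $F$ with $v(\theta,x)=F(p_\theta(x),\theta,x)$ wherever $S(\theta,x)$ is a singleton. Apply Proposition 2.2 to $x\mapsto(\bar p(x),x)$ and use (3.6). After a $\mu$-null set is removed from $N$, the derivative

$$\phi(y)=\tfrac d{ds}F(\bar p(y)+s\nu(y),\bar\theta,y)\big|_{s=0}$$

exists on $N$, and $D^cv(\bar\theta,\cdot)=-\phi\nu\mu^c$. Now apply the chain rule to $v(\bar\theta,\cdot)=\ell(\bar z,\bar\theta,\cdot)$ and to $b$. This gives

$$\phi=-\frac{\langle\nabla_z\ell,a\rangle}{\|B^\top a\|},\qquad D^cb=\langle A^\top a,h\rangle\,\nu\,|D^c\bar z|.\tag{3.18}$$

We claim that $\lambda=\phi\,\nu\cdot Db$ on $N$. Fix a Borel set $N'\subset N\cap O'$ and $\varepsilon\in(0,1)$. Up to a $\mu$-null set, $N'$ is a countable disjoint union of compact sets $K$ with the following property. There are a unit vector $\nu_0$ and numbers $\phi_0$ and $s_0>0$ such that, for $y\in K$ and $|s|\le s_0$,

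$$\|\nu(y)-\nu_0\|\le\varepsilon,\qquad|\phi(y)-\phi_0|\le\varepsilon,$$

$$|F(\bar p(y)+s\nu(y),\bar\theta,y)-F(\bar p(y),\bar\theta,y)-s\phi(y)|\le\varepsilon|s|.$$

Fix such a set $K$. Let $e'_1,\dots,e'_{d-1}$ be an orthonormal basis of $\nu_0^\perp$, and put $\omega(q)=\varepsilon\|q\|+\sum_j|\langle q,e'_j\rangle|$. Comparing $q$ with $\langle\nu_0,q\rangle\nu(y)$, we obtain

$$|F(\bar p(y)+q,\bar\theta,y)-F(\bar p(y),\bar\theta,y)-\phi_0\langle\nu_0,q\rangle|\le c\,\omega(q)\qquad(y\in K,\ \|q\|\le s_0).\tag{3.19}$$

Here and below, $c$ does not depend on $K$ or $\varepsilon$.

For a.e. $x\in K_k$, choose $y\in K$ with $\|x-y\|\le r_k:=Mt_k$, and set

$$q_1=p_{\theta_k}(x)-\bar p(x),\qquad q_2=\bar p(y)-\bar p(x).$$

These vectors tend to zero uniformly in $x$, because $S$ is closed, locally bounded, and single-valued on the compact set $\{\bar\theta\}\times K$. Moreover,

$$t_ku_k(x)=F(\bar p(y)+q_1-q_2,\bar\theta,y)-F(\bar p(y)-q_2,\bar\theta,y)+O(t_k).$$

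Apply (3.19) to both terms. Then bound $\omega(q_1)$ and $\omega(q_2)$ by Lemma 3.2, with $w=(\bar\theta,x)$, $r=r_k$ and $R=r_k/\varepsilon$. For large $k$, we get

$$|u_k-\phi_0\langle\nu_0,\dot p_k\rangle|\le c\Big(1+\varepsilon\,m^{\bar\theta}_{r_k}+\varepsilon^{-1}\sum_j\delta^{\bar\theta}_{r_k/\varepsilon,\,e'_j}\Big)\quad\text{a.e. on }K_k.$$

Integrate over $K_k$ and let $k\to\infty$. Use (3.14) and (3.16) on the left, and (3.12) together with $K_k\downarrow K$ on the right. This gives

$$|\lambda(K)-\phi_0\,\nu_0\cdot Db(K)|\le c\Big(\mathcal L^d(K)+\varepsilon\mu(K)+\varepsilon^{-1}\sum_jD^2_{e'_je'_j}\psi(K)\Big).$$

Now $\mathcal L^d(K)=0$. By (3.6), the last sum equals $\int_K\sum_j\langle\nu,e'_j\rangle^2d\mu\le\varepsilon^2\mu(K)$. Since $|Db|\le c\mu$, we conclude that

$$\Big|\lambda(K)-\int_K\phi\,\nu\cdot dDb\Big|\le c\varepsilon\mu(K).$$

Summing over the sets $K$ and letting $\varepsilon\to0$ proves the claim.

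*Step 6: parts (i) and (ii).* By Steps 4 and 5 and (3.18),

$$\int\rho\,d\lambda=\int u\rho\,dx+\Sigma(h).\tag{3.20}$$

The sequence $t_k$ was arbitrary, so (3.15) gives (3.10).

For two arbitrary directions $h,h'$, take limit measures $\lambda,\lambda'$ along a common subsequence. By (3.12) and (3.13), $|\lambda-\lambda'|\le c\|h-h'\|\mu$. Restricting to $J\cup N$ shows that $\Sigma$ is Lipschitz.

*Step 7: part (iii).* Let $y$ be a point where $\bar z(y)$ is defined and $\operatorname{rank}B=d_z$. Put $\pi=B^\top(BB^\top)^{-1}\nabla_z\ell$, evaluated at $y$. The $C^1$ function $\Phi=\ell-\langle\pi,\nabla_x\mathfrak C\rangle$ satisfies $\nabla_z\Phi(\bar z(y),\bar\theta,y)=0$. Given $\varepsilon>0$, (3.9) therefore yields

$$\big|u_k-\langle\pi,\dot p_k\rangle-\langle\nabla_\theta\Phi(\bar z(y),\bar\theta,y),h\rangle\big|\le\varepsilon m_k$$

a.e. in a neighborhood of $y$, for large $k$. Pass to the limit measures, differentiate them at $y$, and let $\varepsilon\to0$. For a.e. such $y$,

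$$u(y)=\langle\pi,\nabla b(y)\rangle+\langle\nabla_\theta\Phi,h\rangle=\langle\nabla_\theta\ell+A^\top\nabla\bar z\,\pi,h\rangle,$$

because $\nabla b=\nabla\bar z^\top Ah+\nabla^2_{x\theta}\mathfrak C\,h$. Now (3.20) gives (3.11). ∎

### 3.3 Pointwise criteria and multipliers

Call $\mathcal Z$ *locally convex* if its intersection with some ball about each of its points is convex. Convex sets, finite sets and mixed-integer convex sets are examples. For such $\mathcal Z$, a solution $z\in S(\bar\theta,x)$ and $\tau\ge0$, put

$$T_\tau(z')=\nabla_z\mathfrak C(z',\bar\theta,x)+\tau BB^\top(z'-z)+\mathcal N_{\mathcal Z}(z'),$$

with $B$ evaluated at $z$. A context $x$ is *regular* if $S(\bar\theta,x)$ is a singleton at which $T_0$ is strongly regular. A context $x\in\mathcal X_1$ is *transversal* if

- **(T1)** $\nabla_x\mathfrak C(\cdot,\bar\theta,x)$ is injective on $S(\bar\theta,x)$, and
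- **(T2)** at each $z\in S(\bar\theta,x)$, the mapping $T_\tau$ is strongly regular for some $\tau\ge0$.

Regular contexts in $\mathcal X_1$ are transversal. Condition (T2) holds whenever $H$ is positive definite on $\ker B^\top$, since then $H+\tau BB^\top\succ0$ for large $\tau$.

**Proposition 3.4.** *The decision is identifiable at every transversal context. For an arbitrary closed set $\mathcal Z$, it is identifiable at $x\in\mathcal X_1$ if (T1) holds and $\operatorname{rank}B=d_z$ on $S(\bar\theta,x)$.*

**Proof.** Otherwise (3.1) fails with $\kappa=k$ for some $w_k,w_k'\to\bar w=(\bar\theta,x)$ and solutions $z_k,z_k'$. Along a subsequence the solutions converge, and by (T1) they have the same limit $z$. With $\Delta z=z_k-z_k'\ne0$, we have

$$w_k-w_k'=o(\|\Delta z\|),\qquad B^\top\Delta z=o(\|\Delta z\|).$$

This is impossible if $\operatorname{rank}B=d_z$. Under (T2), consider

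$$y_k=\nabla_z\mathfrak C(z_k,\bar w)-\nabla_z\mathfrak C(z_k,w_k)+\tau BB^\top(z_k-z)\in T_\tau(z_k),$$

and define $y_k'$ in the same way. Then $y_k,y_k'\to0$ and $y_k-y_k'=o(\|\Delta z\|)$. This contradicts strong regularity. ∎

**Proposition 3.5.** *Suppose that $\mathcal Z$ is locally convex, the decision is identifiable on $\mathcal X_1$, and $P_X$-a.e. context is regular. Suppose also that the Lipschitz modulus of $v(\cdot,x)$ at the point $\bar\theta$ is $\rho\,dx$-integrable. If $\bar\theta$ is a local minimizer of (1.1), there is a measurable selection $\eta(x)\in\mathcal M(x)$ such that $\nabla_\theta\ell+A^\top\eta$ is integrable and*

$$0\in\mathbb E[\nabla_\theta\ell+A^\top\eta(X)]+\partial\Sigma(0)+\mathcal N_\Theta(\bar\theta).\tag{3.21}$$

**Proof.** Let $x$ be regular. The mapping $S(\cdot,x)$ is nonempty-valued, closed and locally bounded. Near $\bar\theta$ it therefore coincides with the Lipschitz solution in Proposition 2.1(iii). NNAMCQ holds, so the normal cone formula [19, Theorem 6.14] applies to the constraint $(z,-\nabla_z\mathfrak C)\in\operatorname{gph}\mathcal N_{\mathcal Z}$. As in [20, Proposition 3.4(iii)], it gives

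$$G(x):=\partial_\theta v(\bar\theta,x)\subset\nabla_\theta\ell+A^\top\mathcal M(x).$$

The mapping $G$ is measurable [19, Theorem 14.56], compact-valued and integrably bounded. Its support function majorizes $\overline v'(x;\cdot)$.

Let $\sigma_1$ be the support function of the compact convex set $\int G\rho\,dx$. By (3.10) and the Lipschitz continuity of $V_1$ and $\Sigma$,

$$V_1(\bar\theta+h)\le V_1(\bar\theta)+\sigma_1(h)+\Sigma(h)+o(\|h\|).$$

Hence zero is a Fréchet subgradient at $h=0$ of the function $V_0(\bar\theta+h)+\sigma_1(h)+\Sigma(h)$ restricted to $\Theta-\bar\theta$. The limiting sum rule and Section 2.1 yield

$$0\in\int G\,dP_0+\int G\rho\,dx+\partial\Sigma(0)+\mathcal N_\Theta(\bar\theta).$$

The two integrals add up to $\int G\,dP_X$. Indeed, only $P_0$ has atoms, and on the atomless part both sides are compact convex sets with the same support function.

We thus obtain an integrable selection $g$ of $G$ with $-\mathbb E[g(X)]\in\partial\Sigma(0)+\mathcal N_\Theta(\bar\theta)$. The mapping

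$$x\mapsto\{\eta\in\mathcal M(x):\nabla_\theta\ell+A^\top\eta=g(x)\}$$

has nonempty closed values a.e. and a measurable graph. So it has a measurable selection. ∎

For semialgebraic feasible sets, transversality supplies the hypotheses of Proposition 3.5 on $\mathcal X_1$. The functions $\mathfrak C$ and $\ell$ need not be semialgebraic. The first step of the proof adapts the projection formula of [8].

**Lemma 3.6.** *Let $\mathcal Z$ be locally convex and semialgebraic, and let every $x\in\mathcal X_1$ be transversal.*

*(i) Lebesgue-a.e. $x\in\mathcal X_1$ is regular, and every $\eta\in\mathcal M(x)$ satisfies*

$$B^\top\eta=\nabla\bar z^\top\nabla_z\ell,\qquad\|\eta\|\le c(1+\|\nabla\bar z\|).\tag{3.22}$$

*In particular, the Lipschitz modulus of $v(\cdot,x)$ at $\bar\theta$ is $\rho\,dx$-integrable.*

*(ii) At every regular context, $v'(x;h)$ exists for all $h$.*

**Proof.** Part (i). By Proposition 3.4, Section 3.1 applies. By (T2) and Proposition 2.1(i), no $\eta\ne0$ satisfies both $0\in H\eta+D^*\mathcal N(\eta)$ and $B^\top\eta=0$. The set $\{(x,z):x\in\mathcal X_1,\ z\in S(\bar\theta,x)\}$ is compact, and limiting normal cones have closed graph. Hence, uniformly on this set,

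$$\|\eta\|\le c\big(\|H\eta+\zeta\|+\|B^\top\eta\|\big)\qquad\text{for all }\zeta\in D^*\mathcal N(\eta).\tag{3.23}$$

Take a Whitney stratification of the semialgebraic set $\operatorname{gph}\mathcal N_{\mathcal Z}$. A Fréchet normal at a point is orthogonal to the stratum through that point. By Whitney's condition (a), so is a limiting normal.

Let $\bar n=-\nabla_z\mathfrak C(\bar z,\bar\theta,\cdot)$, so that $\nabla\bar n=-(H\nabla\bar z+B)$ a.e. Almost every $x$ is a point of approximate differentiability of $(\bar z,\bar n)$ and a density point of the preimage of its stratum. At such $x$, the range of $(\nabla\bar z,\nabla\bar n)$ is tangent to the stratum. Therefore $\nabla\bar z^\top\zeta=\nabla\bar n^\top\eta$ for all $\zeta\in D^*\mathcal N(\eta)$, that is,

$$B^\top\eta=-\nabla\bar z^\top(H\eta+\zeta).\tag{3.24}$$

Together, (3.23) and (3.24) give (3.22) and NNAMCQ. Thus $T_0$ is metrically regular.

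By Proposition 2.1(ii), it remains to exclude multiple values of $T_0^{-1}$ near $(0,\bar z(x))$. Let $\Pi$ be the projection onto a closed convex neighborhood of $\bar z(x)$ in $\mathcal Z$. Locally, $n\in\mathcal N_{\mathcal Z}(z)$ if and only if $z=\Pi(z+n)$. Where $\Pi$ is differentiable, its Jacobian $Q$ is symmetric, and all vectors $((I-Q)y,-Qy)$ are Fréchet normals to the graph. Taking limits and convex combinations, we get

$$\nabla\bar z^\top(I-Q)=\nabla\bar n^\top Q$$

for every $Q$ in the Clarke Jacobian of $\Pi$ at $\bar z(x)+\bar n(x)$. By the mean value theorem [10, Proposition 2.6.5], differences of graph points tending to $(\bar z(x),\bar n(x))$ satisfy

$$\nabla\bar z^\top\Delta n=\nabla\bar n^\top\Delta z+o(\|\Delta z\|+\|\Delta n\|).$$

Suppose that two such points give the same value of $T_0$. Then $\Delta n=-H\Delta z+o(\|\Delta z\|)$, and so $B^\top\Delta z=o(\|\Delta z\|)$. On the other hand, (T2) gives $\|\Delta z\|\le c\|B^\top\Delta z\|$. Hence $\Delta z=0$ near the reference point, and $x$ is regular.

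Finally, the Lipschitz modulus is the largest norm of an element of $\partial_\theta v\subset\nabla_\theta\ell+A^\top\mathcal M(x)$. It is integrable by (3.22), since $\nabla\bar z\in L^1(\mathcal X_1)$.

Part (ii). The function $\sigma$ in Proposition 2.1(iii) is Lipschitz and semialgebraic. It is therefore directionally differentiable, and so are $S(\cdot,x)$ and $v(\cdot,x)$. ∎

## 4 Necessary Optimality Condition: Convex Case

In this section $\mathcal Z$ is convex and $\mathfrak C(\cdot,\theta,x)$ is convex for all $(\theta,x)$.

**Definition 4.1 (Contextual NNAMCQ).** The *contextual NNAMCQ* holds at $x\in\mathcal X_1$ if, at every $z\in S(\bar\theta,x)$,

$$0\in H\eta+D^*\mathcal N(\eta)\ \text{ and }\ B^\top\eta=0\quad\Longrightarrow\quad\eta=0.$$

NNAMCQ excludes every nonzero abnormal multiplier. Definition 4.1 excludes only those in $\ker B^\top$.

**Proposition 4.2.** *If NNAMCQ holds at $x$, then $x$ is regular. If the contextual NNAMCQ holds at $x$, then $x$ is transversal. If in addition $x\in J$, then (3.5) holds.*

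**Proof.** Under NNAMCQ, the monotone mapping $T_0$ is strongly regular by Proposition 2.1. The convex set $S(\bar\theta,x)$ then has an isolated point, so it is a singleton.

Now assume the contextual NNAMCQ. Let $(H+BB^\top)\eta+\zeta=0$ with $\zeta\in D^*\mathcal N(\eta)$. Taking the inner product with $\eta$ and using Proposition 2.1(iv) gives $B^\top\eta=0$, and hence $\eta=0$. So the monotone mapping $T_1$ is strongly regular. This is (T2).

Let $z_0,z_1\in S(\bar\theta,x)$ and $z_s=(1-s)z_0+sz_1$ for $s\in[0,1]$. The function

$$w\mapsto(1-s)\mathfrak C(z_0,w)+s\mathfrak C(z_1,w)-\mathfrak C(z_s,w)$$

is nonnegative and vanishes at $(\bar\theta,x)$. Its gradient therefore vanishes there. Thus $\nabla_x\mathfrak C$ and $\nabla_\theta\mathfrak C$ are affine on $S(\bar\theta,x)$.

If $\nabla_x\mathfrak C(z_0)=\nabla_x\mathfrak C(z_1)$, it follows that $B^\top(z_1-z_0)=0$ at $z_0$. The mapping $T_1$ formed at $z_0$ then satisfies $0\in T_1(z_s)$ for all $s$, which forces $z_0=z_1$. This is (T1).

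If $x\in J$, the injective affine map $\nabla_x\mathfrak C$ sends $S(\bar\theta,x)$ onto $[p^-,p^+]$. Hence $S(\bar\theta,x)=[z^-,z^+]$. The objective of (3.4) is affine on this segment, so a unique minimizer is an endpoint. This gives (3.5). ∎

Under the contextual NNAMCQ on $\mathcal X_1$, we therefore have $\Sigma(h)=\langle\xi,h\rangle$, with the *switching vector*

$$\xi=-\int_J\frac{[\ell]\,[\nabla_\theta\mathfrak C]}{\|[\nabla_x\mathfrak C]\|}\,\rho\,d\mathcal H^{d-1}-\int\frac{\langle\nabla_z\ell,a\rangle\,A^\top a}{\|B^\top a\|}\,\rho\,d|D^c\bar z|.\tag{4.1}$$

**Theorem 4.3.** *Let Assumptions 1 and 2 hold with a convex lower level. Suppose that NNAMCQ holds $P_0$-a.e. and that the contextual NNAMCQ holds on $\mathcal X_1$. Let $\bar\theta$ be a local minimizer of (1.1).*

*(i) $V$ is Lipschitz near $\bar\theta$, and*
$$\mathbb E[\overline v'(X;h)]+\langle\xi,h\rangle\ge0\qquad\text{for all }h\in T_\Theta(\bar\theta).$$

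*(ii) Suppose in addition that one of the following holds:*

- *(a) $\mathcal Z$ is semialgebraic;*
- *(b) NNAMCQ holds $\rho\,dx$-a.e., and the Lipschitz modulus of $v(\cdot,x)$ at the point $\bar\theta$ is $\rho\,dx$-integrable.*

*Then there is a measurable $\eta(\cdot)$ such that $\nabla_\theta\ell+A^\top\eta$ is integrable and*

$$\begin{cases}0\in\mathbb E[\nabla_\theta\ell+A^\top\eta(X)]+\xi+\mathcal N_\Theta(\bar\theta),\\ 0\in\nabla_z\ell+H\eta(x)+D^*\mathcal N(\eta(x))&\text{for }P_X\text{-a.e. }x,\\ 0\in\nabla_z\mathfrak C+\mathcal N_{\mathcal Z}(\bar z(x))&\text{for }P_X\text{-a.e. }x.\end{cases}\tag{4.2}$$

*(iii) In case (a), $\eta$ also satisfies (3.22) $\rho\,dx$-a.e., and $V'(h)=\mathbb E[v'(X;h)]+\langle\xi,h\rangle$ for all $h$.*

**Proof.** By Propositions 4.2 and 3.4, Theorem 3.3 applies with $\Sigma=\langle\xi,\cdot\rangle$, and $P_0$-a.e. context is regular. Since $V$ is Lipschitz, local minimality gives $\overline V'(h)\ge0$ on $T_\Theta(\bar\theta)$. This proves (i).

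Part (ii) is Proposition 3.5. Its hypotheses follow from Lemma 3.6 in case (a) and from Proposition 4.2 in case (b). Part (iii) follows from Lemma 3.6 and Theorem 3.3(ii). ∎

For $\rho=0$ and $\mathcal X_1=\emptyset$, condition (b) is vacuous and $\xi=0$. Then (4.2) is the system of [20, Theorems 3.5 and 3.6], for an arbitrary law and an arbitrary closed convex set $\mathcal Z$. Case (a) includes polyhedra and sets defined by second-order cone or semidefinite constraints. The next example shows that the extension is strict.

**Example 4.4.** Let $X$ be uniform on $[-1,1]$, and let

$$\Theta=\mathbb R,\qquad\mathcal Z=[-1,1],\qquad\mathfrak C=(\theta-x)z,\qquad\ell=(\tfrac12-x)z+\tfrac12\theta^2.$$

The decision is $\operatorname{sign}(x-\theta)$, and $dV/d\theta=2\theta-\frac12$ on $(-1,1)$. So $\bar\theta=\frac14$ is a local minimizer. For $x\ne\frac14$ we have $\mathcal M(x)=\{0\}$, and (1.2) reads $0=\frac14$.

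Since $B=-1$, Theorem 4.3 applies with $P_0=0$. Formula (4.1) gives $\xi=-\frac14$, and (4.2) holds.

In this example NNAMCQ fails at a single context, and the Lipschitz modulus at $\bar\theta$ equals $\frac14$ elsewhere. The Lipschitz hypothesis in [20, Proposition 3.4(iv)] must therefore be read on a common neighborhood, as in Assumption 2(a).

The contextual NNAMCQ cannot be dropped, even at one point. With the same $X$, take $\mathcal Z=[0,1]$, $\mathfrak C=(x^3-\theta)z$ and $\ell=z$. At $\bar\theta=0$ the condition fails only at $x=0$, and $V(\theta)=(1+\theta^{1/3})/2$ is not Lipschitz.

## 5 Necessary Optimality Condition: Nonconvex Case

We now drop convexity of both $\mathfrak C$ and $\mathcal Z$. Theorem 3.3 works directly with global lower-level minimizers, so there is no value function constraint to penalize.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\mathcal Z$ is locally convex and semialgebraic, $P_0$-a.e. context is regular, and every context in $\mathcal X_1$ is transversal. Then $V$ is Lipschitz near $\bar\theta$ and*
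$$V'(h)=\mathbb E[v'(X;h)]+\Sigma(h).$$
*If $\bar\theta$ is a local minimizer, then (3.21) holds for a measurable selection $\eta(x)\in\mathcal M(x)$ that satisfies (3.22) $\rho\,dx$-a.e.*

*(ii) Let $\mathcal Z$ be any closed set and let $P_0=0$. Suppose that, for every $x\in\mathcal X_1$, condition (T1) holds and $\operatorname{rank}B=d_z$ on $S(\bar\theta,x)$. Then $V$ is Lipschitz near $\bar\theta$, and $V'(h)$ is given by (3.11). If $\bar\theta$ is a local minimizer, then (3.21) holds with the explicit $\eta$ of (3.11).*

*(iii) In both cases, $V'\ge0$ on $T_\Theta(\bar\theta)$ is necessary for local minimality, and $V'>0$ on $T_\Theta(\bar\theta)\setminus\{0\}$ is sufficient. If $S(\bar\theta,x)$ has two elements for $\mathcal H^{d-1}$-a.e. $x\in J$, then $\partial\Sigma(0)=\{\xi\}$, with $\xi$ as in (4.1).*

**Proof.** In both cases Proposition 3.4 gives identifiability. Part (i) follows from Theorem 3.3, Lemma 3.6 and Proposition 3.5. The derivative formula in (ii) is Theorem 3.3(iii).

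A Lipschitz, directionally differentiable function satisfies

$$V(\bar\theta+h)=V(\bar\theta)+V'(h)+o(\|h\|).$$

This gives the first statement of (iii). At a local minimizer it also shows that zero is a Fréchet subgradient at $h=0$ of $V'$ restricted to $\Theta-\bar\theta$. The sum rule then completes (ii). The last statement is (3.5). ∎

To compare with [20, Theorem 4.4], consider case (i) with no constraints at either level and only twofold ties. The minimizer $\bar z(x)$ is unique a.e., so the penalty terms in that theorem vanish a.e., whatever the penalty function. The multiplier $\eta=-H^{-1}\nabla_z\ell$ is also unique. Hence the system of [20, Theorem 4.4] holds at a local minimizer *if and only if* $\xi=0$.

**Example 5.2.** Let $X$ have a density $\rho\in C_c^2(\mathbb R)$ with $\rho(0)>0$. Let

$$\mathcal Z=\Theta=\mathbb R,\qquad\mathfrak C=\tfrac14z^4-\tfrac12z^2+(\theta-x)z,\qquad\ell=z+\alpha\theta+\beta\theta^2.$$

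The decision is a function $z^*$ of $x-\theta$. Hence

$$V(\theta)=\int z^*(y)\rho(y+\theta)\,dy+\alpha\theta+\beta\theta^2$$

is $C^2$, and suitable $\alpha,\beta$ make $\bar\theta=0$ a strict local minimizer. Every context is transversal. We have $J=\{0\}$, $z^\pm=\pm1$ and $\xi=-2\rho(0)\ne0$. So Theorem 5.1 applies, while the system of [20, Theorem 4.4] fails.

With threefold ties, $\Sigma$ can be nonlinear. For $\mathcal Z=\{-1,0,1\}$, $\mathfrak C=-xz+\theta(1-z^2)$, $\ell=1-z^2$ and $\bar\theta=0$, problem (3.4) gives $\Sigma(h)=2\rho(0)\max\{-h,0\}$.

## 6 Applications

We consider the smart predict-then-optimize loss [13], omitting terms that do not depend on $(z,\theta)$. The parameter $\theta$ is unconstrained, $X$ has a continuous compactly supported density $\rho$, and $\bar y(x)=\mathbb E[Y\mid X=x]$ is $C^1$.

### 6.1 Portfolio selection with a singular covariance matrix

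Let $\mathcal Z=\{z\ge0:\mathbf 1^\top z\le1\}$ and

$$\mathfrak C=-x^\top\theta z+\tfrac12z^\top Qz,\qquad\ell=-\bar y(x)^\top z+\tfrac12z^\top Qz.$$

The sample version of this problem is treated in [20, Section 5.2.1] for $Q\succ0$. We assume only that $Q\succeq0$ and $\ker Q\cap\ker\bar\theta=\{0\}$. By Proposition 2.1(iv), abnormal multipliers lie in $\ker Q$. Since $B^\top=-\bar\theta$, the contextual NNAMCQ holds.

The map $\bar z$ is semialgebraic, so $D^c\bar z=0$. On $J$ we have $Q[z]=0$, because $\mathfrak C$ is constant on $[z^-,z^+]$. By Theorem 4.3, a local minimizer satisfies

$$\mathbb E[X\eta(X)^\top]+\int_J\frac{\langle\bar y(x),[z]\rangle}{\|\bar\theta[z]\|}\,x[z]^\top\rho\,d\mathcal H^{d-1}=0$$

for an integrable selection $\eta(x)\in\mathcal M(x)$.

If $\bar\theta$ has full column rank, Theorem 5.1(ii) also covers any closed subset of the simplex, such as one defined by a cardinality constraint.

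### 6.2 Linear and combinatorial optimization

Let $\mathcal Z$ be finite, let $\tilde x=(x,1)$, and let $\mathfrak C=\tilde x^\top\theta z$ and $\ell=\bar y(x)^\top z$. This includes linear programs over a polytope, since replacing the polytope by its vertices does not change $v$.

Condition (T2) is automatic. Condition (T1) holds if the vectors $\bar\theta z$, $z\in\mathcal Z$, are distinct. At regular contexts $v'=0$, so Theorem 5.1 gives $V'(h)=\Sigma(h)$. In this setting (1.2) holds trivially, and the switching term carries all the first-order information.

If moreover no three of the vectors $\bar\theta z$ are collinear, then ties are twofold $\mathcal H^{d-1}$-a.e. Let $\bar W$ consist of the first $d$ rows of $\bar\theta$. The optimality condition becomes

$$\sum_{\{z,z'\}}\ \int_{\{x:\,S(\bar\theta,x)=\{z,z'\}\}}\frac{\langle\bar y(x),z-z'\rangle}{\|\bar W(z-z')\|}\,\tilde x\,(z-z')^\top\rho\,d\mathcal H^{d-1}=0,$$

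where the sum runs over pairs of distinct points of $\mathcal Z$. This special case has the form known for Laguerre cells [11, 15].
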